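# Minimum Volume Sets Control the Regeneration of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Regeneration is used to estimate minimum volume sets from Markovian data. We ask the converse question: does a minimum volume set of small volume force the chain to regenerate often? Suppose that the transition density is bounded by $K$ and that the set has volume $v$. We prove that, apart from a piece of stationary mass $\varepsilon$, it can be partitioned into small sets with minorization constant $1-\varepsilon$ whose orders add up to at most $C(\varepsilon)Kv$. In particular, the chain can be split into cycles of mean length $O(Kv)$. The constants are dimension-free, and no continuity, reversibility or mixing rate is assumed. The linear bound is optimal, and it fails if the order of the minorization is fixed in advance. Finally, we determine the exponent with which the worst-case mean cycle length depends on the mass level.

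## Preliminaries

Bertail, Ciołek and Clémençon [2] analyse the estimation of minimum volume sets (MV-sets) for the stationary law of a Harris chain. The regeneration cycles act as their training sample, and their constants are moments of the cycle length. Later concentration results such as [1], [4] and [8] likewise take a regeneration scheme as given, while [3] selects one from the data under regularity assumptions. It is natural to ask how short the cycles can be made, and whether the MV-set itself tells us.

On a countable space it does. If the MV-set of level $\alpha$ consists of $v$ states, then it is a union of $v$ atoms, one of which has mean return time at most $v/\alpha$. This paper shows that both statements essentially survive on a general state space. If the transition density is at most $K$, then $Kv$ plays the role of the number of states. The MV-set contains an approximate atom whose cycles have mean length $O(Kv)$ (Theorem 1), and it is nearly a union of $O(Kv)$ approximate atoms (Theorem 2). The factor $1/\alpha$ becomes $\alpha^{-2-o(1)}$ (Theorems 3 and 4).

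The classical existence theorem for small sets ([7], or Theorem 5.2.2 in [12]) gives no bound on their mass or minorization constant. The closest earlier work is that of Kendall and Montana [9]. They show that a chain with a measurable transition density may have no nontrivial small set of order one, while its two-step density is always a countable sum of nonnegative products. Their result is also qualitative. Limitations of one-step minorization in high dimension are studied in [14].

The best quantitative statement we know in the literature comes from combinatorics. For simple random walk on a regular graph of edge density $1/K$, the lemma on paths of length three behind the Balog–Szemerédi–Gowers theorem (Lemma 5.2 in [5]) gives a minorization constant of order $K^{-3}$ and a mean cycle length $O(K^4)$. We obtain a constant arbitrarily close to one and a linear mean cycle length, for all chains with bounded density. Theorem 4 shows that no argument with a fixed number of steps can achieve this.

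## Background on Markov chain theory

Let $X$ be an aperiodic positive Harris chain on a countably generated space $(E,\mathcal E)$, with transition probability $\Pi$ and stationary law $\mu$. The proofs of Theorems 1–3 use only the invariance of $\mu$, and not recurrence or aperiodicity. Put $\tau_B=\inf\{n\ge1:X_n\in B\}$.

A *kernel* always means a sub-Markov kernel. Inequalities between kernels hold for every starting point. For a measure $\nu$, we write $T\le\nu$ when $T(x,\cdot)\le\nu$ for all $x$. In that case every kernel $Q$ satisfies

$$QT(x,\cdot)\le Q(x,E)\,\nu\le\nu. \tag{1}$$

We set $I_B(x,D)=\mathbb I\{x\in B\cap D\}$ and $\Pi^0=I_E$. The *mass* of a kernel $T$ is $|T|=\mu T(E)$.

**Definition 1.** *A set $S\in\mathcal E$ is $(m,\delta)$-small if $\mu(S)>0$ and, for some probability measure $\Phi$,*

$$\Pi^m(x,\cdot)\ge\delta\,\Phi\qquad\text{for all }x\in S. \tag{2}$$

*An $(m,1-\varepsilon)$-small set is called an $\varepsilon$-atom of order $m$.*

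An atom corresponds to $m=1$ and $\varepsilon=0$. Replacing $\Phi$ by $\Phi\Pi$ shows that an $(m,\delta)$-small set is also $(m+1,\delta)$-small.

**The Nummelin technique.** Under (2), the skeleton $(X_{nm})_n$ can be equipped with Bernoulli$(\delta)$ variables so that $A=S\times\{1\}$ is an atom of the resulting split chain [12, 13]. Visits to $A$ cut the skeleton into i.i.d. cycles. Since $A$ has stationary mass $\delta\mu(S)$, Kac's formula gives the *mean cycle length*, counted in steps of $X$:

$$m\,\mathbb E_A[\tau_A]=\frac{m}{\delta\mu(S)}. \tag{3}$$

As in [12], and unlike [2], we do not require $\Phi(S)=1$. The splitting does not use this condition, and it is incompatible with a linear bound. For a slightly perturbed rotation on $n$ points, it forces (3) to be of order at least $n^2$.

**Two classical facts.** First, since $\mathcal E$ is countably generated, a kernel $T\le\nu$ with $\nu$ finite has a jointly measurable density with values in $[0,1]$. Second, Hopf's maximal ergodic lemma [10] states that, for bounded measurable $f$,

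$$\int_{\{\sup_{n\ge1}\sum_{t=0}^{n-1}\Pi^tf>0\}}f\,d\mu\ge0. \tag{4}$$

## Minimum Volume Sets

Fix a $\sigma$-finite reference measure $\lambda$. For $\alpha\in(0,1)$, an MV-set of level $\alpha$ minimizes $\lambda(\Omega)$ subject to $\mu(\Omega)\ge\alpha$. Volume can only constrain the dynamics if $\lambda$ is related to $\Pi$. We use the following relation.

**Assumption 1.** *There is $K<\infty$ such that $\Pi\le K\lambda$.*

This holds, for example, for $X_{n+1}=F(X_n)+Z_{n+1}$ in $\mathbb R^d$, where $F$ is merely measurable and the i.i.d. innovations have a density bounded by $K$. The product $K\lambda(\Omega)$ does not depend on the unit of volume.

Our upper bounds hold for every set of mass at least $\alpha$ and are strongest for the MV-set. They also apply to an empirical MV-set, on the event that it has the required mass.

## Main Results

Assumption 1 is in force throughout. We will find a time scale at which the chain has nearly stopped spreading out. At that scale, the descendants of a suitable point stay in a region of bounded size, where a compactness argument costs only a constant factor.

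The first lemma is this compactness argument. It quantifies the classical compactness of iterated bounded kernels [15] and is akin to the weak regularity lemma in [11].

**Lemma 1.** *For $L\ge1$ and $\kappa\in(0,1)$, there is $H(L,\kappa)<\infty$ with the following property. Let $R=R_1R_2R_3$, where the $R_l$ are kernels with $R_l\le\nu_l$ and $\nu_l(E)\le L$. Then $E$ has a measurable partition into at most $H(L,\kappa)$ cells such that, for each cell $D$, some measure $\varphi$ satisfies*

$$R(x,\cdot)\ge\varphi\quad\text{and}\quad\varphi(E)\ge R(x,E)-\kappa\qquad\text{for all }x\in D.$$

*Proof of Lemma 1.* Let $r_l\in[0,1]$ be the density of $R_l$ with respect to $\nu_l$. Define $U:L^2(\nu_1)\to L^2(\nu_2)$ by $Uf(z)=\int f(y)r_2(y,z)\nu_1(dy)$. Its squared Hilbert–Schmidt norm is at most $\iint r_2\,d\nu_1d\nu_2\le L$. The functions $f_x=r_1(x,\cdot)$ lie in the unit ball of $L^2(\nu_1)$. With respect to $\nu_3$, the measure $R(x,\cdot)$ has density

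$$r(x,w)=\int Uf_x(z)\,r_3(z,w)\,\nu_2(dz).$$

Put $\theta=\kappa/(6L^{3/2})$. At most $L/\theta^2$ singular values of $U$ exceed $\theta$. If $P$ is the orthogonal projection onto the corresponding singular vectors in $L^2(\nu_1)$, then $\|Uf\|\le\sqrt L\|Pf\|+\theta\|f\|$.

Partition the unit ball of the range of $P$ into at most

$$H(L,\kappa)=(1+4\sqrt L/\theta)^{L/\theta^2}$$

Borel sets of diameter at most $\theta/\sqrt L$. Take their preimages under the measurable map $x\mapsto Pf_x$ as cells. For $x,x'$ in one cell, $\|Uf_x-Uf_{x'}\|\le3\theta$. The Cauchy–Schwarz inequality gives, for every $w$,

$$|r(x,w)-r(x',w)|\le3\theta\sqrt L=\kappa/(2L).$$

Fix $x'$ in the cell and let $\varphi$ have density $(r(x',\cdot)-\kappa/(2L))_+$ with respect to $\nu_3$. For every $x$ in the cell, this density lies between $r(x,\cdot)-\kappa/L$ and $r(x,\cdot)$. □

Applied directly, Lemma 1 gives a number of cells exponential in a power of the volume. The following objects let us apply it with $L$ independent of the volume.

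**Definition 2.** *A funnel of order $j\ge1$ and height $N$ is a kernel $T\le\Pi^j$ with $|T|>0$ and $T\le N\mu T$. It goes through $B\in\mathcal E$ if $T\le\Gamma_j$, where*

$$\Gamma_j=\Pi^j-(\Pi I_{B^c})^j,\qquad\text{that is,}\qquad\Gamma_j(x,\cdot)=\mathbb P_x(\tau_B\le j,\ X_j\in\cdot).$$

Integrating $T\le N\mu T$ against $\mu$ shows that $N\ge1$.

Given a funnel, put $T^{(1)}=T$ and $T^{(0)}=\Pi^j-T$. The formula

$$\mathbb P(\xi_1=e_1,\dots,\xi_k=e_k)=|T^{(e_1)}\cdots T^{(e_k)}| \tag{5}$$

defines a stationary sequence of $\{0,1\}$-valued *marks*. The mark $\xi_i$ records whether the $i$-th stretch of $j$ steps uses $T$. We also write

$$T_k=\Pi^{jk}-(\Pi^j-T)^k,$$

so that $|T_k|=\mathbb P(\xi_1+\dots+\xi_k\ge1)$.

**Lemma 2.** *(i) Suppose that $W\le\Gamma_j$, $|W|>0$ and $W\le\nu$ with $\nu$ finite. Then there is a funnel through $B$ of order $j$, height $2\nu(E)/|W|$ and mass at least $|W|/2$.*

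*(ii) If $T$ is a funnel through $B$ of order $j$ and height $N$, then $T_k$ is a funnel through $B$ of order $jk$ and the same height $N$.*

*Proof of Lemma 2.* (i) Put $N=2\nu(E)/|W|$, $h=d(\mu W)/d\nu$ and $D=\{h\ge1/N\}$. Then $\mu W(D^c)\le|W|/2$ and

$$WI_D\le\mathbb I_D\,\nu\le N\,\mathbb I_Dh\,\nu=N\mu WI_D.$$

Thus $WI_D$ is the required funnel.

(ii) Decomposing according to the last mark gives

$$T_k=\sum_{i=1}^k\Pi^{j(i-1)}T(\Pi^j-T)^{k-i}.$$

By (1) and invariance, $\Pi^{j(i-1)}T\le N\mu T=N\mu\Pi^{j(i-1)}T$. Hence $T_k\le N\mu T_k$. Moreover $|T_k|\ge|T|>0$. Finally, $\Pi^j-T\ge(\Pi I_{B^c})^j$ implies $T_k\le\Gamma_{jk}$. □

We select the time scale by an extremal choice. Selecting a scale of controlled growth is a familiar device, used for instance in [6].

**Lemma 3.** *Let $q,\beta\ge1$, $\mu(B)>0$ and $\lambda(B)<\infty$. There is a funnel $T$ through $B$, of order $j$, height $N$ and mass $a$, with the following properties.*

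*(a) We have $j^qN\le2^{\beta+2}K\lambda(B)/\mu(B)^{\beta+1}$.*

*(b) For every $k\ge1$, $|T_k|\le(2k^q)^{1/\beta}a$.*

*(c) For $k\ge2$ and $\eta\in(0,1)$, put*

$$\zeta=\frac{(\eta/2)^{\beta+1}}{4k^q}. \tag{6}$$

*Let $W=TQT$, where $Q\le\Pi^{j(i-2)}$ and $2\le i\le k$. If $w$ is a jointly measurable density of $W$ with respect to $\nu=N\mu T$, then*

$$\iint w(x,y)\,\mathbb I\{w(x,y)\le\zeta\}\,\mu(dx)\nu(dy)\le\eta a.$$

*Proof of Lemma 3.* Assign the cost $j^qN/a^\beta\ge1$ to a funnel through $B$ of order $j$, height $N$ and mass $a$. The kernel $\Gamma_1=\Pi I_B$ has mass $\mu(B)$ and is dominated by $K\mathbb I_B\lambda$. Lemma 2(i) therefore gives a funnel of cost at most $2^{\beta+1}K\lambda(B)/\mu(B)^{\beta+1}$.

Choose $(T,j,N)$ whose cost $\Psi$ is at most twice the infimum of all costs. Since $a\le1$, property (a) follows. By Lemma 2(ii), $(jk)^qN/|T_k|^\beta\ge\Psi/2$, which is (b).

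For (c), let $W'$ be the kernel with density $w\,\mathbb I\{w\le\zeta\}$. Then $W'\le\Gamma_j\Pi^{j(i-1)}\le\Gamma_{ji}$. Also $W'\le\zeta\nu$, a measure of total mass $\zeta Na$. If $|W'|>\eta a$, Lemma 2(i) gives a funnel through $B$ of order at most $jk$, height at most $2\zeta N/\eta$ and mass at least $\eta a/2$. Its cost is at most

$$k^q\zeta\,(2/\eta)^{\beta+1}\Psi=\Psi/4,$$

contrary to the choice of $T$. □

The next lemma turns four passages through this funnel into a small set. The first passage localizes the chain, and Lemma 1 is applied to the other three.

**Lemma 4.** *Let $T$ be given by Lemma 3. Let $\Omega\in\mathcal E$ and $\delta,\eta\in(0,1)$. Take integers $1<i_1<i_2<i_3\le k$ and $0\le s\le j(i_1-2)$, and put*

$$Q_0=T\Pi^sI_\Omega,\qquad Q_1=\Pi^{j(i_1-2)-s}T,\qquad Q_l=\Pi^{j(i_l-i_{l-1}-1)}T\quad(l=2,3).$$

*Suppose that*

$$|Q_0Q_1Q_2Q_3|\ge\delta|Q_0|+5\eta a. \tag{7}$$

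*Then $\Omega$ contains an $(m,\delta)$-small set $S$ with $m\le jk$ and $\mu(S)\ge c/N$, where $c>0$ depends only on $q,\beta,k,\eta$.*

*Proof of Lemma 4.* Let $\nu=N\mu T$, and define $\zeta$ by (6).

**Localization.** For $l=1,2,3$, the kernel $W_l=Q_0Q_1\cdots Q_l$ has the form required in Lemma 3(c), with $i=i_l$. Let $w_l$ be its density with respect to $\nu$, and set $F_l(x)=\{y:w_l(x,y)>\zeta\}$. Markov's inequality gives

$$\nu(F_l(x))\le1/\zeta. \tag{8}$$

For each $x$, define a measure and a kernel by

$$\sigma_x=Q_0(x,\cdot),\qquad R^x=Q_1I_{F_1(x)}\,Q_2I_{F_2(x)}\,Q_3I_{F_3(x)}.$$

A union bound gives

$$\sigma_xR^x(E)\ge W_3(x,E)-\sum_{l=1}^3W_l(x,F_l(x)^c).$$

By Lemma 3(c), each of the three subtracted terms has $\mu$-integral at most $\eta a$.

**Choice of a starting point.** The function

$$\Delta(x)=\sigma_xR^x(E)-(\delta+\eta)\sigma_x(E)$$

is measurable by Fubini's theorem. From (7) and $|Q_0|\le a$,

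$$\int\Delta\,d\mu\ge\eta a=\eta\int T(x,E)\,\mu(dx)>0.$$

Some $x$ therefore satisfies both $\Delta(x)>0$ and $\Delta(x)\ge\eta T(x,E)$. Otherwise, integration over $\{\Delta>0\}$ would give $\int\Delta\,d\mu<\eta a$. Fix such an $x$.

Since $\Delta(x)>0$, we have $\nu(F_1(x))>0$. By (1), $w_1(x,\cdot)\le T(x,E)$ holds $\nu$-almost everywhere. Hence $T(x,E)>\zeta$, and $\Delta(x)\ge\eta\zeta$.

Let $G=\{y\in\Omega:R^x(y,E)\ge\delta+\eta\}$. The measure $\sigma_x$ is carried by $\Omega$, and $\sigma_x\le N\mu T\Pi^s\le N\mu$. Consequently,

$$\eta\zeta\le\int\big(R^x(y,E)-\delta-\eta\big)\,\sigma_x(dy)\le\sigma_x(G)\le N\mu(G).$$

**Extraction of the small set.** By (1), $Q_l\le\nu$ for $l=1,2,3$. In view of (8), Lemma 1 applies to $R^x$ with $L=1/\zeta$ and $\kappa=\eta$. For one of its cells $D$, the set $S=D\cap G$ satisfies

$$\mu(S)\ge c/N,\qquad c=\eta\zeta/H(1/\zeta,\eta).$$

The associated measure $\varphi$ has total mass at least $\delta$, because $D$ meets $G$. Since $R^x\le\Pi^m$ with $m=j(i_3-1)-s$, condition (2) holds with $\Phi=\varphi/\varphi(E)$. □

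The main theorem follows by combining these lemmas.

**Theorem 1.** *For all $\alpha,\varepsilon\in(0,1)$ and $q\ge1$, there is a constant $C(\alpha,\varepsilon,q)$, independent of the chain and the state space, with the following property. Under Assumption 1, every set $\Omega$ of finite volume with $\mu(\Omega)\ge\alpha$ contains an $\varepsilon$-atom $S$ whose order $m$ satisfies*

$$\frac{m^q}{\mu(S)}\le C(\alpha,\varepsilon,q)\,K\lambda(\Omega). \tag{9}$$

*In particular, splitting on $S$ gives a mean cycle length of at most $C(\alpha,\varepsilon,q)K\lambda(\Omega)/(1-\varepsilon)$.*

*Proof of Theorem 1.* To keep the small set inside $\Omega$, we send the funnel through points from which $\Omega$ is visited often at every time scale. Let

$$B=\Big\{x:\ \sum_{t=0}^{n-1}\Pi^t(x,\Omega)\ge\alpha n/2\ \text{ for all }n\ge1\Big\}.$$

Taking $n=1$ shows that $B\subset\Omega$. For $f=\alpha/2-\mathbb I_\Omega$, the domain of integration in (4) is $B^c$. Thus $\mu(\Omega\setminus B)\le\alpha/2$ and $\mu(B)\ge\alpha/2$.

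Put $\eta=\varepsilon\alpha/64$, and choose $\beta\ge1$ with $(2\cdot6^q)^{1/\beta}\le1+\eta$. Let $T$ be the funnel through $B$ given by Lemma 3. Property (b) implies that, for $2\le i\le6$,

$$\mathbb P(\xi_1=1,\ \xi_i=0)\le|T_6|-\mathbb P(\xi_i=1)\le\eta a. \tag{10}$$

In particular, $|T^2|\ge a/2$.

The strong Markov property at $\tau_B$ and the definition of $B$ give, for every $y$,

$$\sum_{s=1}^{2j}\Pi^s(y,\Omega)\ge\frac{\alpha j}{2}\,\mathbb P_y(\tau_B\le j)\ge\frac{\alpha j}{2}\,T(y,E).$$

Integrating against $\mu T$, we find $s\in\{1,\dots,2j\}$ such that $|T\Pi^sI_\Omega|\ge\alpha a/8$.

Use this $s$ in Lemma 4, with $k=6$, $(i_1,i_2,i_3)=(4,5,6)$ and $\delta=1-\varepsilon$. By (10),

$$\begin{aligned}|Q_0|-|Q_0Q_1Q_2Q_3|&=\int_\Omega\big(1-Q_1Q_2Q_3(y,E)\big)\,\mu T\Pi^s(dy)\\&\le|T|-|T\Pi^{2j}T^3|\le3\eta a.\end{aligned}$$

Since $\varepsilon|Q_0|\ge\varepsilon\alpha a/8=8\eta a$, condition (7) holds. Lemma 4 gives an $\varepsilon$-atom $S\subset\Omega$. By Lemma 3(a),

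$$\frac{m^q}{\mu(S)}\le\frac{6^qj^qN}{c}\le\frac{6^q\,2^{\beta+2}}{c}\Big(\frac2\alpha\Big)^{\beta+1}K\lambda(\Omega).$$

Both $\beta$ and $c$ depend only on $\alpha,\varepsilon,q$. □

Because $S$ lies in a prescribed set, Theorem 1 can be iterated until almost all of that set is used.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $q\ge1$. Under Assumption 1, every set $\Omega$ of finite volume contains disjoint $\varepsilon$-atoms $S_1,\dots,S_J$, with $J\ge0$ and orders $m_1,\dots,m_J$, such that*

$$\mu\Big(\Omega\setminus\bigcup_{i=1}^JS_i\Big)\le\varepsilon\qquad\text{and}\qquad\sum_{i=1}^Jm_i^q\le C(\varepsilon,\varepsilon,q)\,K\lambda(\Omega).$$

*Proof.* Write $V=C(\varepsilon,\varepsilon,q)K\lambda(\Omega)$. While the uncovered part of $\Omega$ has mass greater than $\varepsilon$, apply Theorem 1 to it with $\alpha=\varepsilon$. Each new set satisfies $1\le m_i^q\le V\mu(S_i)$. The sets are disjoint, so the procedure stops and $\sum_im_i^q\le V$. □

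Thus $J\le V$, and all the $S_i$ are $\varepsilon$-atoms of a common order $m\le V^{1/q}$. On the covered part of the MV-set, the $m$-step law of the chain is determined, up to $\varepsilon$ in total variation, by one of $O(K\lambda(\Omega))$ labels.

The constant in Theorem 1 grows quickly as $\alpha$ decreases. If only short cycles are wanted, the dependence on the level is polynomial.

**Theorem 3.** *For every $\gamma>2$, there are $\delta_\gamma>0$ and $C_\gamma<\infty$ with the following property. If Assumption 1 holds and $\Omega$ has finite volume and mass at least $\alpha>0$, then the chain has an $(m,\delta_\gamma)$-small set $S$ such that*

$$\frac{m}{\delta_\gamma\,\mu(S)}\le C_\gamma\frac{K\lambda(\Omega)}{\alpha^\gamma}.$$

*Proof.* Apply Lemma 3 with $B=\Omega$, $q=1$ and $\beta=\gamma-1>1$. Choose $k\ge4$, depending only on $\gamma$, with $(2k)^{1/\beta}\le k/6$. Let $\Sigma=\xi_1+\dots+\xi_k$. Since $\binom\Sigma4\ge\Sigma-3\,\mathbb I\{\Sigma\ge1\}$, property (b) gives

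$$\mathbb E\binom\Sigma4\ge ka-3|T_k|\ge ka/2.$$

Some four of the first $k$ marks are therefore all equal to one with probability at least $a/(2k^3)$. By stationarity, we may take their indices to be $1<i_1<i_2<i_3\le k$.

Apply Lemma 4 with $E$ in place of $\Omega$, $s=0$, $\delta=\delta_\gamma=1/(4k^3)$ and $\eta=\delta/5$. Here $|Q_0|=a$, and (5) gives $|Q_0Q_1Q_2Q_3|\ge2\delta a$, which is (7). Thus $m/\mu(S)\le kjN/c$, and Lemma 3(a) completes the proof. □

**Remark 1.** The bounds in [2] also involve higher moments of the cycle length. Volume alone cannot control these, as a two-state chain with rare transitions shows. Volume together with a mixing rate does control the second moment. Let

$$\chi_n=\sup_{B,D\in\mathcal E}|\mathbb P_\mu(X_0\in B,X_n\in D)-\mu(B)\mu(D)|,\qquad\rho=\delta\mu(S).$$

The renewal sequence of $A$ is $u_0=1$ and $u_n=\delta\,\Phi\Pi^{m(n-1)}(S)$ for $n\ge1$. Invariance gives $\rho\Phi\le\mu$, whence $|u_n-\rho|\le\chi_{m(n-1)}/\rho$. The identity $\sum_nu_nz^n=1/(1-\mathbb E_A[z^{\tau_A}])$ yields

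$$\lim_{z\uparrow1}\sum_{n\ge0}(u_n-\rho)z^n=\frac{\rho^2}{2}\,\mathbb E_A[\tau_A(\tau_A-1)].$$

Hence $\mathbb E_A[\tau_A^2]\le\rho^{-3}(3+2\sum_{n\ge0}\chi_n)$, and Theorem 3 bounds $1/\rho$ in terms of the MV-set.

Our last result shows that the powers of the volume and of the level cannot be lowered, and that the order must be allowed to depend on the chain.

**Theorem 4.** *There are finite, irreducible, aperiodic chains satisfying Assumption 1 with the following properties.*

*(i) For every $\alpha\in(0,1)$ and for arbitrarily large $Kv$, the MV-set of level $\alpha$ has volume $v$, and every $(m,\delta)$-small set, of any order, satisfies*

$$\frac{m}{\delta\mu(S)}\ge\frac{Kv}{2\alpha^2}.$$

*(ii) For every $m\ge2$ and for arbitrarily large $K$, we have $\lambda(E)=1$, and every $\frac14$-atom of order at most $m$ satisfies*

$$\mu(S)\le\exp\big(-K^{1/(m-1)}/32\big).$$

*(iii) For every $m\ge1$ and for arbitrarily large $K$, we have $\lambda(E)=1$, and every $(m,\delta)$-small set satisfies*

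$$\delta\mu(S)\le m!\,K^{-1-1/(2m-1)}.$$

*Proof.* (i) Let $n\ge2$, $r=\lceil1/\alpha\rceil$ and $\theta=\alpha/n$. The states are triples $(i,u,b)\in\{1,\dots,n\}\times\{1,\dots,r\}\times\{0,1\}$. Under $\mu$, the coordinates are independent, $i$ and $u$ are uniform, and $b$ is Bernoulli$(\alpha)$.

With probability $\theta$, the next state is drawn from $\mu$. Otherwise, $i$ is kept and $b$ is redrawn. The coordinate $u$ is then redrawn if the new $b$ equals one, and kept if not. The law $\mu$ is invariant.

Give $\lambda$-weight $\alpha/r$ to each state with $b=1$, and weight one to the others. Assumption 1 holds with $K=1$. The density of $\mu$ equals $1/n$ on $\{b=1\}$ and is smaller elsewhere. Thus $\{b=1\}$ is the MV-set of level $\alpha$, and $v=n\alpha$.

The probability that the first two coordinates move from $(i,u)$ to $(i',u')$ in $m$ steps is at most

$$\mathbb I\{(i',u')=(i,u)\}+\frac{m\alpha}{r}\,\mathbb I\{i'=i\}+\frac{m\theta}{nr}.$$

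The constant $\delta$ is at most the overlap of these laws for any two points of $S$. There are three cases.

- If $(i,u)$ is constant on $S$, then $\mu(S)\le1/(nr)$.
- If $i$ is constant on $S$ but $u$ is not, then $\mu(S)\le1/n$ and $\delta\le m(\alpha+\theta)$.
- If $i$ is not constant on $S$, then $\delta\le m\theta$.

In every case $\delta\mu(S)\le2m\alpha/n$, as required.

(ii) A state consists of a word $b\in\{0,1\}^r$ and $m$ registers $u_1,\dots,u_m\in\{1,\dots,r\}\times\{0,1\}$. Draw a word $b'$ and an index $i\in\{1,\dots,r\}$ independently and uniformly, and move to

$$\big(b',(i,b_i),u_1,\dots,u_{m-1}\big).$$

After $m+1$ steps the state is uniform, whatever the start. With $\lambda=\mu$ uniform, $K=2(2r)^{m-1}$.

After $m$ steps, the last register contains $(i,b_i)$, where $b$ is the initial word and $i$ is uniform. The words of any two points in a $\frac14$-atom of order $m$ therefore differ in at most $r/4$ positions. Hoeffding's inequality gives $\mu(S)\le e^{-r/8}$, and $r\ge K^{1/(m-1)}/4$.

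(iii) We use the classical construction of sets with distinct sums from the moment curve. Let $\ell>2m$ be prime. On $\mathbb F_\ell^{2m}$, take the random walk with increments $(t,t^2,\dots,t^{2m})$, where $t$ is uniform on $\mathbb F_\ell$. The increments include zero and span the space, so the walk is irreducible and aperiodic. With $\lambda=\mu$ uniform, $K=\ell^{2m-1}$.

By Newton's identities, a multiset of a given size at most $2m$ is determined by its first $2m$ power sums. Let $Y$ be the support of $\Phi$. For $x\in S$ and $y\in Y$, a unique multiset $M(x,y)$ of $m$ increments has sum $y-x$. Viewing multisets as vectors of multiplicities, uniqueness for size $2m$ gives

$$M(x,y)+M(x',y')=M(x,y')+M(x',y).$$

Put $M_2(y)=\min_{x\in S}M(x,y)$, coordinatewise. The identity shows that $M_1(x)=M(x,y)-M_2(y)\ge0$ does not depend on $y$. The maps $M_1$ and $M_2$ are injective, and their values have constant sizes adding up to $m$. Hence $\#S\cdot\#Y\le\ell^m$.

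Every $m$-step transition has probability at most $m!\,\ell^{-m}$, so $\delta\le m!\,\ell^{-m}\,\#Y$. Therefore $\delta\mu(S)\le m!\,\ell^{-2m}$, which is the claim. □

## Conclusion

For a chain with transition density at most $K$, an MV-set of volume $v$ behaves like a set of $O(Kv)$ states. It is nearly a union of that many approximate atoms, and one of them produces cycles of mean length $O(Kv)$. This is optimal up to a constant. At a prescribed order, by contrast, every approximate atom may have stretched-exponentially small mass.

Three questions remain. The constant obtained in Theorem 1 is doubly exponential in a power of $q/(\alpha\varepsilon)$, and we do not know its true size. We have not decided whether Theorem 3 holds at the endpoint $\gamma=2$. Finally, our small sets are constructed from $\Pi$, and we do not give a procedure for finding them from a trajectory.
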